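# Uniform log-Sobolev inequalities for constrained mean-field Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ mean-field particles on a compact manifold, conditioned on the exact values of finitely many smooth nonlinear functionals of their empirical measure. The resulting energy surface is curved and may be singular. We characterize when its microcanonical measure satisfies a log-Sobolev inequality uniformly in $n$ and under small changes of the constraint. Two conditions are together necessary and sufficient. The constrained gradient flow must have a single stationary state, which is stable. The constraint set must also contain no *trap*, that is, no state in which all particles rest at second-order minima of the constraint field. Without traps, the particle inequality is equivalent to the constrained mean-field log-Sobolev inequality with a unique minimizer, and it gives relaxation in time $O(\log n)$ from every configuration. For generic constraints a trap destroys the inequality, even if the constrained problem is strictly convex. No convexity, smallness or equivalence of ensembles is assumed.

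## Introduction

Aboubacrine Assadek [1] studies the Wasserstein gradient flow of a free energy $\mathcal E=H+\mathbf H[\cdot|dx]$ on a level set $\mathcal C_M=\{\mu:E(\mu)=M\}$. With unit diffusion coefficient, the flow is

$$\partial_t\mu_t=\Delta\mu_t+\operatorname{div}\Big(\mu_t\nabla\frac{\delta}{\delta m}\big(H+\lambda_t\cdot E\big)(\mu_t,\cdot)\Big),\tag{0.1}$$

where the multiplier $\lambda_t$ keeps $\mu_t$ in $\mathcal C_M$. Earlier equations of this type appear in [2, 3]. In [1], exponential decay of entropy is deduced from two hypotheses: a constrained log-Sobolev inequality for (0.1), and a log-Sobolev inequality for an approximating system of $n$ particles. This leaves open when such inequalities hold, how they are related, and whether the second is uniform in $n$. We answer these questions on compact manifolds, for $E$ with values in $\mathbb R^k$.

We impose the constraint exactly on the particles. In the system of [1] only the drift is corrected, so the empirical energy keeps a martingale part. Projecting the noise as well, as was proposed formally for vortices (see [2]), gives a diffusion on the energy surface. It is reversible for the microcanonical measure, and its drift agrees to leading order with that of [1]; see (3.3).

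Without constraints, the link between particle and mean-field inequalities was conjectured by Delgadino, Gvalani, Pavliotis and Smith [4]. After the advances [5, 6], Delgadino, Gvalani and Rosenzweig [7] identified the limiting constants for pair interactions on the torus. With constraints, uniform inequalities are known for spin systems conditioned on a hyperplane [8, 9, 10]. The results we know on curved energy surfaces concern particular models, such as nearly harmonic oscillators [11] and the discrete nonlinear Schrödinger equation [12]. Physicists have observed that energy surfaces of long-range systems can be disconnected [13].

The main difficulty is that the gradients of the constraints can become linearly dependent. The multiplier and the curvature of the surface then blow up. This is excluded by hypothesis in [1], but it cannot be avoided on a compact manifold. For $E(\mu)=\int\phi\,d\mu$ with $\phi$ scalar, every nonempty $\mathcal C_M$ contains a measure carried by the extrema of $\phi$. We separate the harmless degenerate states from those that destroy the inequality.

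### Main contributions

- **(C1)** In the absence of traps, the uniform particle inequality, the constrained mean-field inequality with a unique minimizer, and uniqueness and stability of the stationary state are equivalent: see Theorem 1.1.
- **(C2)** Absence of traps is necessary for an inequality that survives small perturbations. For generic constraints it is necessary without perturbation: see Theorem 1.2.
- **(C3)** The particles relax in time $O(\log n)$ from any initial configuration: see Theorem 1.3.
- **(C4)** For product measures conditioned on the sum of a Morse function, we find the exact range of energies with a uniform inequality. We also treat moment maps, a two-body constraint, and a model with inequivalent ensembles: see Section 5.

We do not identify the limit of the optimal constant, and we do not treat noncompact state spaces.

The central new estimate is a Hardy inequality on the energy surface (Proposition 3.2). It absorbs the curvature term in Brendle's inequality for submanifolds [14], and it localizes test functions at the scale of the central limit theorem. Several other ingredients are borrowed. The Hardy inequality plays the role of a Lyapunov condition as in [15]. Thickening a constraint to compare it with a product measure is used in [10]. Tightening a defective inequality follows [16], and weak Poincaré inequalities come from [17]. The definition of a trap resembles the optimality conditions for local minimizers of interaction energies in [18].

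### Plan of the paper

Section 1 states the assumptions and theorems. Section 2 studies stationary states, and Section 3 the geometry of the energy surface. Section 4 proves the entropy estimates. Examples are in Section 5, and the main theorems are proved in Section 6.

## 1. Assumptions and main theorems

Let $\mathcal X$ be a compact connected Riemannian manifold of positive dimension, without boundary. Write $dx$ for its volume, $\mathcal P$ for its probability measures, and $\mathbb H^q$ for the Sobolev space with norm $\|f\|_q=\|(1-\Delta)^{q/2}f\|_{L^2}$. Fix an integer $s>2+\frac12\dim\mathcal X$ and set $\|\cdot\|=\|\cdot\|_{-s}$. This norm metrizes weak convergence on the compact set $\mathcal P$.

A functional on $\mathcal P$ is *smooth* if, for every $q>\frac12\dim\mathcal X$, it is the restriction of a $C^\infty$ function on $\mathbb H^{-q}$. Smooth functions of finitely many integrals $\int W\,d\mu^{\otimes N}$, with $W$ smooth, are examples.

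Let $H:\mathcal P\to\mathbb R$ and $E:\mathcal P\to\mathbb R^k$ be smooth, and let $\mathcal E(\mu)=H(\mu)+\int\mu\log\mu\,dx$. Denote the flat derivatives of $H$ and $E$ by $h_\mu$ and $u_\mu=(u^1_\mu,\dots,u^k_\mu)$, and put $u^\theta=\theta\cdot u$ for $\theta\in\mathbb R^k$. We often omit $\mu$. Define

$$A_{jl}=\int\nabla u^j\cdot\nabla u^l\,d\mu,\qquad b_j=\int(\Delta u^j-\nabla h\cdot\nabla u^j)\,d\mu .$$

We write $A(\theta,\theta')=\theta\cdot A\theta'$. When $A$ is invertible, the multiplier of [1] is $\lambda_\mu=A^{-1}b$, and we set $T=1+\operatorname{tr}A^{-1}$.

The constrained Fisher information of a smooth positive density is

$$\mathcal I(\mu)=\min_{\lambda\in\mathbb R^k}\int|\nabla(\log\mu+h_\mu+u^\lambda_\mu)|^2\,d\mu .$$

Such a density is *regular* if $A(\mu)$ is invertible. The minimum is then attained at $\lambda_\mu$.

A *stationary state* is a smooth positive density $\mu\in\mathcal C_M$ with $\mathcal I(\mu)=0$. It is *stable* if it is regular and

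$$Q(\xi):=\int\frac{\xi^2}{\mu}\,dx+\Big\langle\frac{\delta^2H}{\delta m^2}(\mu)+\lambda_\mu\cdot\frac{\delta^2E}{\delta m^2}(\mu),\,\xi\otimes\xi\Big\rangle>0$$

for every nonzero $\xi\in L^2$ with $\int\xi\,dx=0$ and $\int u_\mu\xi\,dx=0$.

A measure $\mu\in\mathcal C_M$ is a *trap* if, for some unit vector $\theta\in\mathbb R^k$,

$$\nabla u^\theta_\mu=0\quad\text{and}\quad\nabla^2u^\theta_\mu\ge0\qquad\text{on }\operatorname{supp}\mu .$$

**About the microcanonical measure.** For $\mathbf x\in\mathcal X^n$, let $\mu_{\mathbf x}=\frac1n\sum_i\delta_{x_i}$, $H_n=nH(\mu_{\mathbf x})$ and $E_n=nE(\mu_{\mathbf x})$. Functions of $\mu$ are evaluated at $\mu_{\mathbf x}$. Set

$$\Sigma_n=\{\mathbf x:E(\mu_{\mathbf x})=M,\ \det A>0\},\qquad dm_n=w\,d\sigma,\qquad w=\frac{e^{-H_n}}{Z_n\sqrt{\det A}},$$

where $\sigma$ is surface measure for the product metric. Let $P$ be the orthogonal projection onto the tangent space of $\Sigma_n$, and let $\mathcal D(f)=\int|P\nabla f|^2dm_n$. We denote by $\rho_n$ the largest constant such that

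$$\rho_n\operatorname{Ent}_{m_n}(f^2)\le2\mathcal D(f)\qquad\text{for all }f\in C^1(\mathcal X^n).$$

No symmetry of $f$ is required. We put $\rho_n=0$ if $Z_n\notin(0,\infty)$.

**About perturbations.** For $\psi\in C^\infty(\mathcal X,\mathbb R^k)$, a superscript $\psi$ refers to the constraint $E^\psi(\mu)=E(\mu)+\int\psi\,d\mu$. Taking $\psi$ constant amounts to changing $M$.

### Assumptions

**Assumption 1.1 (Regularity).** $H$ and $E$ are smooth, and $\mathcal C_M$ contains a regular density.

**Assumption 1.2 (No trap).** $\mathcal C_M$ contains no trap.

Assumption 1.2 allows $A$ to be singular on part of $\mathcal C_M$.

### Functional inequalities

**Theorem 1.1 (Criterion for a uniform inequality).** *Under Assumptions 1.1 and 1.2, the following are equivalent.*

*(a) $\liminf_n\rho_n>0$.*

*(b) $\mathcal E$ has a unique minimizer $\mu_\infty$ on $\mathcal C_M$, and there is $\rho>0$ such that $2\rho\,(\mathcal E(\mu)-\mathcal E(\mu_\infty))\le\mathcal I(\mu)$ for all regular densities $\mu\in\mathcal C_M$.*

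*(c) There is exactly one stationary state, and it is stable.*

*If these conditions fail, then $\rho_n\to0$. If they hold, there are $\rho_0>0$ and $n_0$ such that $\rho_n^\psi\ge\rho_0$ for all $n\ge n_0$ and all $\psi$ in a $C^\infty$ neighbourhood of $0$.*

**Theorem 1.2 (Traps destroy the inequality).** *Let $H,E$ be smooth, and let $\mathcal O\subset C^\infty(\mathcal X,\mathbb R^k)$ be the open set of $\psi$ for which $\mathcal C_M^\psi$ contains a regular density.*

*(i) If $0\in\mathcal O$ and $\mathcal C_M$ contains a trap, then for every $\rho>0$, every neighbourhood of $0$ contains a $\psi$ with $\limsup_n\rho_n^\psi<\rho$.*

*(ii) For all $\psi\in\mathcal O$ outside a meagre set, a trap in $\mathcal C_M^\psi$ forces $\rho_n^\psi\to0$.*

Thus, under Assumption 1.1 alone, an inequality uniform in large $n$ and small $\psi$ holds if and only if there is no trap and (c) holds. For generic constraints, the same two conditions characterize (a).

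### Ergodicity

**Theorem 1.3 (Relaxation from any configuration).** *Suppose that Assumptions 1.1 and 1.2 and condition (c) hold. Let $n\ge n_0$, and let $M$ be a regular value of $\mathbf x\mapsto E(\mu_{\mathbf x})$. Let $\mathbf X_t$ be the diffusion on $\Sigma_n$ with Dirichlet form $\mathcal D$, and $\mu_t^n$ its law. For every initial law and every $t\ge1$,*

$$\mathbf H[\mu^n_t|m_n]\le Cn\,e^{-2\rho_0t},\qquad\mathbb E\|\mu_{\mathbf X_t}-\mu_\infty\|^2\le C\Big(e^{-2\rho_0t}+\frac1n\Big),$$

*where $C$ does not depend on $n$, $t$ or the initial law.*

### Conventions

Positive constants $c,C$ may change from line to line and never depend on $n$. We write $|v|_\mu$ for the $L^2(\mu)$ norm of a vector field. We fix a smooth $\eta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

We use extensions of $H$ and $E$ to $\mathbb H^{-s-2}$. Then $\mu\mapsto h_\mu,u_\mu$ are smooth from $\mathbb H^{-s}$ to $\mathbb H^{s+2}\subset C^4$. Since $\mathbb H^s$ is an algebra, $A$ and $b$ are smooth on $\mathbb H^{-s}$. Each derivative of these maps is bounded on $\mathcal P$.

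If $\mu$ is regular, the mean-zero functions $\xi_j=-\operatorname{div}(\mu\nabla u^j)$ satisfy

$$\int u^l\xi_j\,dx=A_{jl}.\tag{1.1}$$

By the implicit function theorem, the constraint can therefore be restored after a small change of $\mu$ or $\psi$ by adding a small combination of the $\xi_j$. In particular $\mathcal O$ is open.

We use the following standard facts [19].

- If $\nu$ is a density on $\mathcal X$ with $|\log\nu|\le C$, then $\nu^{\otimes n}$ satisfies log-Sobolev and Poincaré inequalities uniformly in $n$.
- A log-Sobolev inequality gives Gaussian concentration of Lipschitz functions (Herbst).
- $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-\bar f)^2)+2\operatorname{Var}f$, where $\bar f$ is the mean of $f$ (Rothaus).

## 2. Characterization of stationary states

Assumptions 1.1 and 1.2 are in force in this section. When $A(\mu)$ is invertible, put $\lambda=\lambda_\mu$ and

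$$r(\mu)=\Delta\mu+\operatorname{div}\big(\mu\nabla(h+u^\lambda)\big),\qquad\mathcal J(v)=\int\big(\operatorname{div}v-v\cdot\nabla(h+u^\lambda)\big)\,d\mu .$$

Equation (0.1) reads $\partial_t\mu=r(\mu)$, and $\mathcal J(\nabla\varphi)=\langle r(\mu),\varphi\rangle$. Since $b$ is bounded,

$$|\lambda|\le CT,\qquad|\nabla u^\lambda|_\mu^2=\lambda\cdot b\le C|\lambda|.\tag{2.1}$$

Fix a smooth $\beta:\mathbb R\to[0,1]$ that is positive exactly on $(-\infty,0)$. For a symmetric matrix $S$, the matrix $\beta(S)$ depends smoothly on $S$. The number $\omega(S)=-\operatorname{tr}(S\beta(S))$ is nonnegative and vanishes exactly when $S\ge0$. By Assumption 1.2 and compactness,

$$A(\theta,\theta)+\int\omega(\nabla^2u^\theta)\,d\mu\ge c,\qquad A(\theta,\theta)+\int|\nabla^2u^\theta|^2d\mu\ge c\tag{2.2}$$

for all $\mu\in\mathcal C_M$ and $|\theta|=1$. By compactness again, (2.2) holds uniformly on $\mathcal C_M^\psi$ for $\psi$ small in $\mathbb H^{s+2}$.

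The first lemma shows that the flow is driven strongly away from the degenerate states. Define

$$v_1=-\big(1-\eta(|\lambda|)\big)\,\beta\big(\nabla^2u^{\lambda/|\lambda|}\big)\nabla u^\lambda,\qquad v_2=\sum_{j,l}(A^{-1})_{jl}\,\nabla^2u^j\,\nabla u^l .$$

**Lemma 2.1 (Repulsion from degenerate states).** *For a large constant $C_1$, the field $v_0=C_1v_1+v_2$ satisfies*

$$\mathcal J(v_0)\ge cT-C,\qquad|v_0|_\mu^2\le CT$$

*at every $\mu\in\mathcal C_M$ with $A(\mu)$ invertible. In particular, $T\le C$ at every regular stationary state. The constants are uniform for small $\psi$.*

*Proof.* If $|\lambda|\le2$, then $\mathcal J(v_1)$ is bounded. Otherwise let $\theta=\lambda/|\lambda|$. We have

$$\operatorname{div}v_1=|\lambda|\,\omega(\nabla^2u^\theta)+O(|\nabla u^\lambda|),\qquad-v_1\cdot\nabla u^\lambda\ge0 .$$

By (2.1), $|\lambda|A(\theta,\theta)\le C$. So (2.2) gives $\mathcal J(v_1)\ge c|\lambda|-C-C|\lambda|^{1/2}$. In all cases,

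$$\mathcal J(v_1)\ge c|\lambda|-C,\qquad|v_1|^2_\mu\le C|\lambda|\le CT .$$

Choose an orthonormal basis of $\mathbb R^k$ in which $A=\operatorname{diag}(\alpha_j)$. Then $v_2=\sum_j\alpha_j^{-1}\nabla^2u^j\nabla u^j$, so $|v_2|_\mu\le C\sum_j\alpha_j^{-1/2}\le CT^{1/2}$. By (2.1), (2.2) and Young's inequality,

$$\mathcal J(v_2)\ge\sum_j\alpha_j^{-1}\int|\nabla^2u^j|^2d\mu-CT^{1/2}(1+|\lambda|)^{1/2}\ge cT-C(1+|\lambda|).$$

Taking $C_1$ large proves the two bounds. At a regular stationary state, $\mathcal J$ vanishes identically. ∎

**Proposition 2.2 (Constrained minimizers).** *Let $\nu$ be a smooth density and $\varepsilon\ge0$. The functional $\mathcal E+\frac\varepsilon2\|\cdot-\nu\|^2$ attains its minimum on $\mathcal C_M$. Every minimizer $\mu$ is regular and satisfies $\mathcal I(\mu)\le C\varepsilon^2\|\mu-\nu\|^2$. Every stationary state is regular.*

*Proof.* Existence follows from compactness and lower semicontinuity. The minimum is finite by Assumption 1.1.

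The matrix $A(\mu)$ is invertible at every absolutely continuous $\mu\in\mathcal C_M$. Otherwise some $\nabla u^\theta$ would vanish on $\operatorname{supp}\mu$. Then $\nabla^2u^\theta$ would vanish almost everywhere on that set, contrary to (2.2).

Let $\mu$ be a minimizer and $v$ a smooth vector field. Push $\mu$ forward by the time-one flow of $tv+\nabla u^z_\mu$, with $(t,z)\in\mathbb R\times\mathbb R^k$. The functional and the constraint are $C^1$ in $(t,z)$, and the $z$-derivative of the constraint is $A$. Lagrange's rule gives a multiplier $\lambda'$, determined by the $z$-derivatives and hence independent of $v$, such that

$$\int\big(\operatorname{div}v-v\cdot\nabla(h+u^{\lambda'}+g)\big)\,d\mu=0,\qquad g=\varepsilon(1-\Delta)^{-s}(\mu-\nu).$$

Thus $\mu\propto e^{-h-u^{\lambda'}-g}$, which is smooth by bootstrapping. Finally $\mathcal I(\mu)\le|\nabla g|_\mu^2\le C\varepsilon^2\|\mu-\nu\|^2$. ∎

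**Proposition 2.3 (Stability).** *Condition (b) implies condition (c).*

*Proof.* By (b), every stationary state is a minimizer. So $\mu_\infty$ is the only one.

Put $F=\mathcal E-\mathcal E(\mu_\infty)$. Starting from a regular $\nu_0\in\mathcal C_M$, let $\nu_{j+1}$ minimize $F+\frac\varepsilon2\|\cdot-\nu_j\|^2$ on $\mathcal C_M$. By minimality, (b) and Proposition 2.2,

$$\tfrac\varepsilon2\|\nu_{j+1}-\nu_j\|^2\le F(\nu_j),\qquad F(\nu_{j+1})\le C\varepsilon^2\|\nu_{j+1}-\nu_j\|^2 .$$

For a small fixed $\varepsilon$ this gives $F(\nu_{j+1})\le\frac14F(\nu_j)$. The sequence converges to a minimizer, hence to $\mu_\infty$. Summing the increments yields $\|\nu_0-\mu_\infty\|^2\le CF(\nu_0)$.

Let $\xi$ be smooth, with $\int\xi=0$ and $\int u_{\mu_\infty}\xi=0$. By (1.1) there is a curve $\mu_\infty+t\xi+O(t^2)$ of regular densities in $\mathcal C_M$. Since $\mu_\infty$ is a critical point of $\mathcal E+\lambda_{\mu_\infty}\cdot E$, we have $F=\frac{t^2}2Q(\xi)+o(t^2)$ along this curve. Hence $Q(\xi)\ge c\|\xi\|^2$. This extends to admissible $\xi\in L^2$ by density. ∎

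**Proposition 2.4 (Size of the residual).** *Assume (c). For small $\psi$, let $\mu_\infty^\psi$ minimize $\mathcal E$ on $\mathcal C_M^\psi$. Then $\mu_\infty^\psi\to\mu_\infty$ as $\psi\to0$ in $\mathbb H^{s+2}$. For each $L$, uniformly for sufficiently small $\psi$,*

$$c_L\|\mu-\mu_\infty^\psi\|\le\|r^\psi(\mu)\|_{-s-2}\le C_L\|\mu-\mu_\infty^\psi\|\qquad\text{on }\mathcal C_M^\psi\cap\{T^\psi\le L\}.\tag{2.3}$$

*Proof.* Suppose that $\psi_j\to0$, that $\mu_j\in\mathcal C_M^{\psi_j}$ has $T$ bounded, and that $r^{\psi_j}(\mu_j)\to0$. Any limit point $\mu\in\mathcal C_M$ solves $r(\mu)=0$. Elliptic regularity and connectedness give $\mu\propto e^{-h-u^\lambda}$, so $\mu=\mu_\infty$.

By Proposition 2.2 and Lemma 2.1, this argument applies to $\mu_\infty^{\psi_j}$, which proves the convergence. It also proves (2.3) outside any fixed ball around $\mu_\infty$.

Near $\mu_\infty$, the map $\mu\mapsto r(\mu)-\Delta\mu$ is smooth from $\mathbb H^{-s}$ to $\mathbb H^{-s-1}$. So $Dr(\mu_\infty):\mathbb H^{-s}\to\mathbb H^{-s-2}$ is a compact perturbation of the isomorphism $\Delta-1$. Let $\mathcal K$ be the operator whose kernel appears in $Q$. Then

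$$Dr(\mu_\infty)\xi=\operatorname{div}\Big(\mu_\infty\nabla\Big[\frac\xi{\mu_\infty}+\mathcal K\xi+(D\lambda\,\xi)\cdot u\Big]\Big).$$

Suppose that $\xi$ has zero mass, $Dr(\mu_\infty)\xi=0$ and $DE(\mu_\infty)\xi=0$. The bracket is then constant, so $\xi\in L^2$. Pairing the bracket with $\xi$ gives $Q(\xi)=0$, hence $\xi=0$.

Therefore $D(r,E)(\mu_\infty)$ is injective with closed range on distributions of zero mass, so it is bounded below there. The derivative of $(r^\psi,E^\psi)$ is continuous in $(\mu,\psi)$. Integrating it along the segment from $\mu_\infty^\psi$ to $\mu$ gives (2.3) in a small fixed ball. ∎

From now on, every estimate proved under (c) is uniform for small $\psi$, with $\mu_\infty^\psi$ in place of $\mu_\infty$. Indeed, we use only (2.2), (2.3) for one value of $L$, bounds on the derivatives of $H$ and $E^\psi$, and a bound on $T$ near $\mu_\infty$. We omit the superscript.

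## 3. Particle approximation

Moving one particle at unit speed moves $\mu_{\mathbf x}$ at speed $O(1/n)$ in $\mathbb H^{-s}$. So a function of $\mu$ with bounded differential has gradient $O(n^{-1/2})$ on $\mathcal X^n$.

The *lift* of a $\mu$-dependent vector field $v$ is $V(\mathbf x)=(v(\mu_{\mathbf x},x_i))_{i\le n}$. It satisfies $|V|^2=n|v|^2_{\mu_{\mathbf x}}$. We call $v$ *tame of order $\Lambda$* if

$$\|\nabla V\|_{\rm op}+\Big|\operatorname{div}V-n\int\operatorname{div}v\,d\mu_{\mathbf x}\Big|\le C\Lambda .\tag{3.1}$$

This holds when $\nabla_xv$ and the differential of $\mu\mapsto v\in C^0$ are $O(\Lambda)$. Indeed, $\nabla V$ is then $\operatorname{diag}(\nabla_xv(x_i))$ plus a matrix whose blocks are all $O(\Lambda/n)$. Since $1-P$ has rank $k$, we may replace $\operatorname{div}V$ by $\operatorname{tr}(P\nabla V)$ in (3.1).

The field $\nabla E_n^j$ is the lift of $\nabla u^j$, which is tame of order $1$. Since $nA_{jl}=\nabla E_n^j\cdot\nabla E_n^l$, for fixed $\theta,\theta'$ we obtain

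$$|\nabla A(\theta,\theta')|\le Cn^{-1/2}\big(|\theta|\,A(\theta',\theta')^{1/2}+|\theta'|\,A(\theta,\theta)^{1/2}\big).\tag{3.2}$$

### A Hardy inequality

In this subsection Assumptions 1.1 and 1.2 hold, and $M$ is a regular value of $\mathbf x\mapsto E(\mu_{\mathbf x})$. So $\Sigma_n$ is a compact manifold. It is nonempty for large $n$ by Lemma 3.3 below. No constant depends on the distance from $M$ to the critical values.

**Lemma 3.1 (Integration by parts).** *If $v$ is tame of order $T$ and $|v|_\mu^2\le CT$ on $\Sigma_n$, then*

$$\int f^2\big(n\mathcal J(v)-n|v|_\mu^2-CT\big)\,dm_n\le\mathcal D(f).$$

*The field $v_0$ of Lemma 2.1 is tame of order $T$.*

*Proof.* Diagonalize $A=\operatorname{diag}(\alpha_j)$ at the point considered. The normal vectors $\nabla E_n^j$ are then orthogonal, with squared lengths $n\alpha_j$. The mean curvature vector $\mathbf K$ of $\Sigma_n$ in $\mathcal X^n$ satisfies

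$$\mathbf K\cdot\nabla E_n^j=-\operatorname{tr}(P\nabla^2E_n^j)=-n\int\Delta u^j\,d\mu_{\mathbf x}+O(1).$$

By (3.2), $|\nabla\log\det A|\le C\sqrt{T/n}$. The definition of $\lambda$ now gives

$$\mathbf K+P\nabla\log w=-\nabla H_n-\lambda\cdot\nabla E_n+O\big(\sqrt{T/n}\big),\tag{3.3}$$

and we also have

$$|\mathbf K|^2+|P\nabla\log w|^2\le CnT.\tag{3.4}$$

The divergence theorem on $\Sigma_n$, applied to $f^2wV$, yields

$$\int f^2\big[\operatorname{tr}(P\nabla V)+V\cdot(\mathbf K+P\nabla\log w)\big]dm_n=-2\int fV\cdot P\nabla f\,dm_n\le\mathcal D(f)+\int f^2|V|^2dm_n .$$

By (3.1), (3.3) and $|V|\le C\sqrt{nT}$, the bracket equals $n\mathcal J(v)+O(T)$. This proves the first claim.

If $\lambda$ and $A^{-1}$ are frozen, $v_1$ and $v_2$ are tame of order $T$, by (2.1). Differentiating these coefficients adds a bounded number of rank-one operators to $\nabla V$. It remains to show that each has norm $O(T)$.

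For $v_2$, the lift of $\nabla^2u^j\nabla u^l$ has norm at most $C(n\alpha_l)^{1/2}$. By (3.2),

$$|\nabla(A^{-1})_{jl}|\le Cn^{-1/2}\,\frac{\alpha_j^{1/2}+\alpha_l^{1/2}}{\alpha_j\alpha_l}.$$

The product is at most $C\big((\alpha_j\alpha_l)^{-1/2}+\alpha_j^{-1}\big)\le CT$.

For $v_1$ we may assume $|\lambda|\ge1$. By (2.1), the lift of $\partial v_1/\partial\lambda_j$ has norm at most $Cn^{1/2}(|\lambda|^{-1/2}+\alpha_j^{1/2})$. Differentiating $A\lambda=b$ and using (2.1) and (3.2) gives

$$|\nabla\lambda_j|\le Cn^{-1/2}\alpha_j^{-1}\big(|\lambda|^{1/2}+|\lambda|\alpha_j^{1/2}\big).$$

The product is at most $C(\alpha_j^{-1}+|\lambda|)\le CT$. ∎

**Proposition 3.2 (Hardy inequality).** *Assume (c), and let $R=\sqrt n\,\|\mu_{\mathbf x}-\mu_\infty\|$. For large $n$,*

$$\int TR^2f^2\,dm_n\le C\mathcal D(f)+C\int f^2dm_n,\tag{3.5}$$

$$n\int Tf^2\,dm_n\le C\mathcal D(f)+Cn\int f^2dm_n.\tag{3.6}$$

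*Proof.* Put $\ell=\|\mu-\mu_\infty\|^2$. By Lemma 2.1, choose $L$ such that $\mathcal J(v_0)\ge cT$ whenever $T\ge L$. Let

$$v_3=\eta(T/L)\,\nabla(1-\Delta)^{-s-2}r(\mu).$$

This field is tame of order $1$, and $\mathcal J(v_3)=\eta(T/L)\|r(\mu)\|_{-s-2}^2\ge0$. By (2.3) with $2L$ in place of $L$, we have $|v_3|_\mu^2\le C\ell$ everywhere and $\mathcal J(v_3)\ge c\ell$ on $\{T\le L\}$.

For large $C_2$, the field $v=\ell v_0+C_2v_3$ therefore satisfies

$$\mathcal J(v)\ge c\,\ell T,\qquad|v|_\mu^2\le C\ell T.$$

It is tame of order $T$, because differentiating $\ell$ adds a rank-one operator of norm $O(T^{1/2})$. Lemma 3.1, applied to a small fixed multiple of $v$, gives

$$\int f^2(cn\ell T-CT)\,dm_n\le\mathcal D(f).$$

Since $T$ is bounded near $\mu_\infty$, we have $T\le C+C\ell T$. As $R^2=n\ell$, this gives (3.5) for large $n$. The same bound on $T$ then gives (3.6). ∎

### Comparison with a product measure

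Here only Assumption 1.1 is needed. Let $\nu\in\mathcal C_M$ be a regular density. Put $R=\sqrt n\,\|\mu_{\mathbf x}-\nu\|$, a $C$-Lipschitz function on $\mathcal X^n$. Let $\Pi=\nu^{\otimes n}$, and define on $\Sigma_n$ the measure

$$d\Pi_0=\prod_i\nu(x_i)\,(\det A)^{-1/2}\,d\sigma .$$

**Lemma 3.3 (Tubular coordinates).** *There are $\delta>0$ and a diffeomorphism $\Phi$ from*

$$\{(\mathbf y,z)\in\Sigma_n\times\mathbb R^k:\ R(\mathbf y)<\delta\sqrt n,\ |z|<\delta\sqrt n\}$$

*onto an open subset of $\mathcal X^n$ containing $\{R<c\sqrt n\}$, with the following properties.*

1. *$\|D\Phi^{-1}\|_{\rm op}\le C$, and $R(\Phi(\mathbf y,z))$ is comparable to $R(\mathbf y)+|z|$.*
2. *$\Phi^*\Pi=J\,\Pi_0(d\mathbf y)\,dz$, with $|\log J|\le C|z|\,(1+R(\mathbf y)+|z|)$.*
3. *There is $a_0$ such that $c\le\Pi_0(R\le a)\le C_a$ for each $a\ge a_0$ and all large $n$.*

*Proof.* Let $\zeta=\sqrt n\,(E(\mu_{\mathbf x})-M)$. Then $|\zeta|\le CR$, and the Gram matrix of the $\nabla\zeta_j$ is $A$. Work where $\mu_{\mathbf x}$ lies in a fixed ball around $\nu$ on which $T$ is bounded.

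Let $N_j$ be $n^{-1/2}$ times the lift of $p_j=\sum_l(A^{-1})_{jl}\nabla u^l$. Then

$$d\zeta_l(N_j)=\delta_{jl},\qquad|N_j|\le C,\qquad\|\nabla N_j\|_{\rm op}\le Cn^{-1/2}.$$

Since $\int\operatorname{div}(\nu p_j)\,dx=0$, the divergence of $N_j$ relative to $\Pi$ is

$$\sqrt n\,\big\langle\mu_{\mathbf x}-\nu,\ \nu^{-1}\operatorname{div}(\nu p_j)\big\rangle+O(n^{-1/2})=O(1+R).\tag{3.7}$$

Let $\varphi^z$ be the time-one flow of $\sum_jz_jN_j$. It adds $z$ to $\zeta$ and changes $R$ by at most $C|z|$. Set $\Phi(\mathbf y,z)=\varphi^z(\mathbf y)$. Its inverse is $\mathbf x\mapsto(\varphi^{-\zeta(\mathbf x)}(\mathbf x),\zeta(\mathbf x))$. For small $\delta$, these facts and Gronwall's lemma give property 1 and the claim about the image.

By the coarea formula, $\Pi_0$ is the slice of $\Pi$ at $\zeta=0$. Since $\varphi^z$ translates $\zeta$, the factor $J$ is the Jacobian of $\varphi^z$ relative to $\Pi$. Integrating (3.7) along the flow proves property 2.

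Independence gives $\int R^2d\Pi\le C$, so $\Pi(R\le C)\ge\frac12$. Together with properties 1 and 2, this gives the lower bound in property 3. The upper bound holds because the image of $\{R(\mathbf y)\le a,\ |z|\le1\}$ has $\Pi$-measure at most $1$. ∎

## 4. Constrained mean-field entropy

### Macroscopic inequalities

In this subsection only Assumption 1.1 is used. Let $\rho_\infty$ be the largest constant such that

$$2\rho_\infty\big(\mathcal E(\nu)-\mathcal E(\nu')\big)\le\mathcal I(\nu)\qquad\text{for all regular }\nu,\nu'\in\mathcal C_M .$$

The next proposition is the constrained form of a comparison in [4].

**Proposition 4.1 (From particles to the mean field).** *We have $\limsup_n\rho_n\le\rho_\infty$. If $\limsup_n\rho_n>0$, there is at most one regular stationary state.*

*Proof.* Work along a subsequence on which $\rho_n\ge\rho>0$. For a regular $\nu\in\mathcal C_M$, use the notation of Lemma 3.3 and set

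$$\Theta=H_n+\sum_i\log\nu(x_i),\qquad f=\eta(R/a_0)\,e^{\Theta/2},\qquad B_\nu=\{R\le2a_0\}\cap\Sigma_n .$$

Then $e^\Theta dm_n=Z_n^{-1}d\Pi_0$. Uniformly on $B_\nu$,

$$\Theta=n\mathcal E(\nu)+o(n),\qquad|P\nabla\Theta|^2\le|\nabla\Theta+\lambda_\nu\cdot\nabla E_n|^2=n\mathcal I(\nu)+o(n).$$

Property 3 of Lemma 3.3 therefore gives

$$m_n(B_\nu)=Z_n^{-1}e^{-n\mathcal E(\nu)+o(n)},\qquad\mathcal D(f)\le\Big(\frac n4\mathcal I(\nu)+o(n)\Big)\int f^2dm_n .$$

By Jensen's inequality, $\operatorname{Ent}_{m_n}(f^2)\ge-\log m_n(B_\nu)\int f^2dm_n$. Hence

$$-\frac1n\log m_n(B_\nu)\le\frac{\mathcal I(\nu)}{2\rho}+o(1).\tag{4.1}$$

Since $m_n(B_{\nu'})\le1$, the left side is at least $\mathcal E(\nu)-\mathcal E(\nu')+o(1)$. Thus $\rho\le\rho_\infty$.

If $\nu\ne\nu'$ are regular stationary states, (4.1) gives mass $e^{-o(n)}$ to both $B_\nu$ and $B_{\nu'}$. Choose a smooth $\varphi$ with $\int\varphi\,d\nu\ne\int\varphi\,d\nu'$. The function $\int\varphi\,d\mu_{\mathbf x}$ has gradient $O(n^{-1/2})$. By Gaussian concentration, one of the two masses is at most $2e^{-cn}$, a contradiction. ∎

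**Proposition 4.2 (Effect of a trap).** *If $\mathcal C_M$ contains a trap, then $\inf_{\psi\in\mathcal U}\rho_\infty^\psi=0$ for every $C^\infty$ neighbourhood $\mathcal U$ of $0$.*

*Proof.* Let $\mu$ be a trap with direction $\theta$. Normalize flat derivatives to have zero integral against $dx$. They then depend continuously on the measure in every $C^q$ norm. Fix $q\ge2$ and a small $\varepsilon>0$.

Choose $\bar\mu=\sum_jp_j\delta_{a_j}$, with finitely many $a_j\in\operatorname{supp}\mu$, such that

$$\|u_{\bar\mu}-u_\mu\|_{C^q}+|E(\bar\mu)-M|<\varepsilon .$$

Next choose a smooth $\tilde u$ with $\|\tilde u-u_\mu\|_{C^q}<\varepsilon$ and with two properties: $\phi=\theta\cdot\tilde u$ has a nondegenerate local minimum at each $a_j$, and the components of $\tilde u$ are linearly independent modulo constants. Because $\mu$ is a trap, the first is obtained by adding a small positive multiple of $\theta\operatorname{dist}(\cdot,a_j)^2$ near $a_j$. The second is obtained by a small change away from these points.

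Let $\chi_j$ be a cutoff equal to $1$ near $a_j$, on whose support $a_j$ is the only minimizer of $\phi$. Let $\gamma_{j,t}$ be the probability density proportional to $\chi_j^2e^{-t\phi}$. As $t\to\infty$, we have $\gamma_{j,t}\to\delta_{a_j}$ and

$$\int|\nabla\log\gamma_{j,t}+t\nabla\phi|^2d\gamma_{j,t}=\frac{4\int|\nabla\chi_j|^2e^{-t\phi}dx}{\int\chi_j^2e^{-t\phi}dx}\longrightarrow0 .$$

Set $\nu_t=(1-t^{-2})\sum_jp_j\gamma_{j,t}+t^{-2}/\operatorname{vol}(\mathcal X)$. By convexity of relative Fisher information, $\int|\nabla\log\nu_t+t\nabla\phi|^2d\nu_t$ stays bounded. Since $\nu_t\to\bar\mu$, lower semicontinuity gives $\mathcal E(\nu_t)\to\infty$.

Put $\psi_t=\tilde u-u_{\nu_t}+c_t$, with $c_t\in\mathbb R^k$ chosen so that $\nu_t\in\mathcal C_M^{\psi_t}$. For large $t$ we have $\|\psi_t\|_{C^q}\le C\varepsilon$. Up to constants, the flat derivative of $E^{\psi_t}$ at $\nu_t$ is $\tilde u$. So $\nu_t$ is regular for this constraint, and the choice $\lambda=t\theta$ shows that $\mathcal I^{\psi_t}(\nu_t)$ is bounded.

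By (1.1), $\mathcal C_M^{\psi_t}$ also contains a regular density of bounded free energy. Hence $\rho_\infty^{\psi_t}\to0$. ∎

### Microscopic inequalities

Now suppose that Assumptions 1.1 and 1.2 and condition (c) hold, that $M$ is a regular value, and that $n$ is large. Apply Lemma 3.3 with $\nu=\mu_\infty$. With $G=H+\lambda_{\mu_\infty}\cdot E$, define

$$U(\mathbf x)=n\Big[G(\mu_{\mathbf x})-G(\mu_\infty)-\Big\langle\mu_{\mathbf x}-\mu_\infty,\frac{\delta G}{\delta m}(\mu_\infty)\Big\rangle\Big].$$

Taylor's formula gives $|U|\le CR^2$ and $|\nabla U|\le CR$. Since $\mu_\infty\propto\exp(-\frac{\delta G}{\delta m}(\mu_\infty))$,

$$dm_n=\kappa_n^{-1}e^{-U}d\Pi_0,\qquad\kappa_n=Z_ne^{n\mathcal E(\mu_\infty)} .$$

Taking $f=1$ in (3.5) gives $\int R^2dm_n\le C$, so $m_n(R\le a)\ge\frac12$ for a fixed large $a$. Property 3 of Lemma 3.3 then yields

$$c\le\kappa_n\le C.\tag{4.2}$$

In particular, $\log w\ge-Cn$.

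**Lemma 4.3 (Inequality with a defect of order $n$).** *For $0<\varepsilon\le1$,*

$$\operatorname{Ent}_{m_n}(f^2)\le C\varepsilon\,\mathcal D(f)+Cn\int\Big(\varepsilon T+1+\log\frac1\varepsilon\Big)f^2\,dm_n .$$

*Proof.* Brendle [14, Theorem 1] proved the following. Let $\Sigma$ be a compact $N$-dimensional submanifold of a Euclidean space, without boundary and possibly disconnected, with mean curvature vector $\mathbf K_0$. Every smooth positive probability density $g$ on $\Sigma$ satisfies

$$\int g\log g+N+\frac N2\log4\pi\le\int\frac{|\nabla g|^2}g+\int g|\mathbf K_0|^2 .$$

Dilating $\Sigma$ by $\varepsilon^{-1/2}$ gives

$$\int g\log g\le\varepsilon\int\Big(\frac{|\nabla g|^2}g+g|\mathbf K_0|^2\Big)+\frac N2\log\frac1\varepsilon .$$

Embed $\mathcal X$ isometrically in a Euclidean space by Nash's theorem, and use the product embedding of $\mathcal X^n$. Its second fundamental form is bounded on unit vectors, and its trace has norm $O(\sqrt n)$. Since $\Sigma_n$ has codimension $k$ in $\mathcal X^n$, we get $|\mathbf K_0|\le|\mathbf K|+C\sqrt n$.

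By approximation and scaling, we may assume that $f$ is smooth and positive, with $\int f^2dm_n=1$. Take $g=f^2w$, and use (3.4), $N\le Cn$ and $\log w\ge-Cn$. ∎

**Proposition 4.4 (Inequality with a bounded defect).** *We have*

$$\operatorname{Ent}_{m_n}(f^2)\le C\mathcal D(f)+C\int f^2dm_n .$$

*Proof.* First let $f$ be supported in $\{R<\delta\sqrt n\}$, with $\int f^2dm_n=1$. Put $\tau=(1+R^2)^{1/2}$ and define

$$g(\Phi(\mathbf y,z))=f(\mathbf y)\,e^{-U(\mathbf y)/2}\,\tau(\mathbf y)^{k/2}\,\eta\big(\tau(\mathbf y)|z|\big),$$

extended by zero to $\mathcal X^n$. On its support $|z|\le2/\tau$, so $|\log J|\le C$. Moreover

$$|\nabla g|\le C\big(|P\nabla f|+\tau|f|\big)\,e^{-U/2}\,\tau^{k/2}\,\mathbf 1_{\{\tau|z|\le2\}} .$$

Integrating in $z$ and using (4.2), we find

$$c\le\int g^2d\Pi\le C,\qquad\int|\nabla g|^2d\Pi\le C\mathcal D(f)+C\int\tau^2f^2dm_n .$$

On $\{\tau|z|\le1\}$ we have $\log_+f^2\le\log_+g^2+C\tau^2$. Integrate this against $g^2d\Pi$ over that set, and apply the log-Sobolev inequality for $\Pi$. We obtain

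$$\operatorname{Ent}_{m_n}(f^2)\le C\int g^2\log_+g^2\,d\Pi+C\int\tau^2f^2dm_n\le C\mathcal D(f)+C\int(1+TR^2)f^2dm_n .$$

If instead $f$ is supported in $\{R\ge\delta\sqrt n/2\}$, the last bound on $\operatorname{Ent}_{m_n}(f^2)$ follows from Lemma 4.3 with $\varepsilon=1$.

For general $f$, choose smooth functions $\chi_1,\chi_2$ of $R/\sqrt n$, supported in these two regions, with $\chi_1^2+\chi_2^2=1$. Their gradients are bounded. Entropy is convex and homogeneous, so

$$\operatorname{Ent}(f^2)\le\operatorname{Ent}(\chi_1^2f^2)+\operatorname{Ent}(\chi_2^2f^2).$$

Add the two estimates and apply (3.5). ∎

**Proposition 4.5 (Weak Poincaré inequality).** *For every $\varepsilon>0$ there are $C_\varepsilon$ and $n_\varepsilon$ such that, for $n\ge n_\varepsilon$ and Lipschitz $f$,*

$$\operatorname{Var}_{m_n}f\le C_\varepsilon\mathcal D(f)+\varepsilon\|f\|_\infty^2 .$$

*Proof.* Assume $|f|\le1$. Fix $a\ge1$, then $a'$ much larger than $a$, and let $n$ be large. For $\mathbf x=\Phi(\mathbf y,z)$ put $g(\mathbf x)=f(\mathbf y)\,\eta(R(\mathbf x)/a')$, and extend $g$ by zero.

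On the support of $g$, the quantities $|z|$, $|U(\mathbf y)|$ and $|\log J|$ are bounded in terms of $a'$. The Poincaré inequality for $\Pi$ and (4.2) give

$$\operatorname{Var}_\Pi g\le C\int|\nabla g|^2d\Pi\le C_{a'}\mathcal D(f)+\frac C{a'^2}.$$

The last term comes from the gradient of the cutoff, which we integrate directly against the probability measure $\Pi$.

Let $\bar g=\int g\,d\Pi\in[-1,1]$. We have $g(\Phi(\mathbf y,z))=f(\mathbf y)$ when $R(\mathbf y)\le a$ and $|z|\le1$. Hence

$$\int(f-\bar g)^2dm_n\le C_a\operatorname{Var}_\Pi g+4m_n(R>a)\le C_aC_{a'}\mathcal D(f)+\frac{C\,C_a}{a'^2}+\frac C{a^2}.$$

Choose first $a$ and then $a'$ so that the last two terms sum to at most $\varepsilon$. ∎

## 5. Examples and applications

### Linear constraints

Let $H$ be smooth and convex along line segments. Let $E(\mu)=\int\phi\,d\mu$ with $\phi:\mathcal X\to\mathbb R^k$ smooth, and let $M$ be interior to the convex hull of $\phi(\mathcal X)$.

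The values of $E$ at smooth positive densities form a dense convex subset of this hull, so they include $M$. Since the hull has interior points, these densities are regular. Thus Assumption 1.1 holds. By strict convexity there is at most one stationary state, and it satisfies $Q(\xi)\ge\int\xi^2/\mu$.

Proposition 2.2 and Theorem 1.1 therefore give a uniform inequality whenever

$$M\notin\bigcup_{|\theta|=1}\operatorname{conv}\phi\big(\{\nabla(\theta\cdot\phi)=0,\ \nabla^2(\theta\cdot\phi)\ge0\}\big).\tag{5.1}$$

For a Morse function this condition is sharp at every energy.

**Theorem 5.1 (Exact range of energies).** *Let $k=1$, let $\phi$ be a Morse function, and let $H(\mu)=\int V\,d\mu$ with $V$ smooth. Let $M_-$ be the largest value of $\phi$ at a local minimum, and $M_+$ its smallest value at a local maximum. For $\min\phi<M<\max\phi$,*

$$\liminf_n\rho_n>0\quad\text{if }M_-<M<M_+,\qquad\rho_n\to0\quad\text{otherwise}.$$

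*Proof.* Condition (5.1) is exactly $M_-<M<M_+$. By symmetry it remains to treat $M\le M_-$.

Let $a_1$ be a global minimum, and $a_2$ a local minimum with $\phi(a_2)=M_-$. Define $\gamma_{1,t},\gamma_{2,t}$ as in Proposition 4.2. For large $t$,

$$\int\phi\,d\gamma_{1,t}<M<\int\phi\,d\gamma_{2,t}.$$

So $\mathcal C_M$ contains a mixture of these two densities and the uniform density, in which the latter has positive weight at most $t^{-2}$. As before, its constrained Fisher information stays bounded while its free energy diverges. Thus $\rho_\infty=0$, and Proposition 4.1 applies. ∎

In this theorem condition (c) holds at every energy, the stationary state being the usual exponential tilt of $e^{-V}$. So the transition cannot be seen from the stationary states.

The failure can be topological. Suppose that $\min\phi<M<M_-$ and that $p=(M_--M)/(M_--\min\phi)$ is irrational. Place $\lceil np\rceil$ particles at $a_1$ and the others at $a_2$. This configuration is a strict local minimum of $E_n$, at which

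$$nM-E_n=(M_--\min\phi)\,(\lceil np\rceil-np).$$

This number is positive, and arbitrarily small for infinitely many $n$. For those $n$, Morse charts show that $\Sigma_n$ has a small spherical component. Permuting the particles gives other components, so $\rho_n=0$.

**Example 5.1 (Moment maps).** Let $\phi$ be the moment map of a Hamiltonian action of a compact Lie group on $\mathcal X$. Each $\theta\cdot\phi$ is a Morse–Bott function whose local minima are global [20]. So the set excluded in (5.1) lies in the boundary of the convex hull. For every interior $M$, the fibres $\{\frac1n\sum_i\phi(x_i)=M\}$ satisfy a log-Sobolev inequality uniformly for large $n$. This includes singular fibres.

### Quadratic constraint

**Example 5.2 (Heisenberg model in a field).** Let $\mathcal X=S^2$, $H=0$ and $\bar x=\int x\,d\mu$. For a unit vector $e$ and $0<\kappa<1$, take

$$E(\mu)=-\tfrac12|\bar x+\kappa e|^2,\qquad M=-\tfrac12\ell^2,\qquad0<\ell<1+\kappa .$$

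On $\mathcal C_M$, the function $u=-(\bar x+\kappa e)\cdot x$ is linear and nonzero. The only possible traps are $\delta_{\pm e}$, so there is none unless $\ell=1-\kappa$.

Stationary states are proportional to $e^{\lambda(\bar x+\kappa e)\cdot x}$, which forces $\bar x$ to be parallel to $e$. There is one with $\bar x=(\ell-\kappa)e$. There is a second, with $\bar x=-(\ell+\kappa)e$, exactly when $\ell<1-\kappa$.

At the first state, $Q(\xi)=\int\xi^2/\mu-\lambda|\int x\,\xi|^2$, where $\int x\,\xi$ is orthogonal to $e$. If $x_1$ is a coordinate orthogonal to $e$, integration by parts along a rotation gives $\lambda\ell\int x_1^2d\mu=\ell-\kappa$. Thus $\lambda\int x_1^2d\mu<1$, and the Cauchy–Schwarz inequality proves stability.

By Theorem 1.1, the inequality is uniform for $1-\kappa<\ell<1+\kappa$, and $\rho_n\to0$ for $0<\ell<1-\kappa$.

### Internal constraint

**Example 5.3 (Inequivalent ensembles).** On $S^2$, take $H=0$, $E(\mu)=-(\bar x\cdot e)^3$ and $M=-t^3$, with $0<t<1$. There is no trap. The only stationary state is $\mu_\infty\propto e^{\gamma\,e\cdot x}$, with mean $te$ and $\gamma=3\lambda t^2$. On admissible directions $Q(\xi)=\int\xi^2/\mu_\infty$. Hence the inequality is uniform, and remains so for small $\psi$.

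Let $\varsigma$ be the variance of $e\cdot x$ under $\mu_\infty$. In the direction $\xi=(e\cdot x-t)\mu_\infty$, the second variation of the canonical free energy $\mathcal E+\lambda E$ equals $\varsigma(1-2\gamma\varsigma/t)$. This is negative for small $t$, because $\gamma\varsigma/t\to1$. So $\mu_\infty$ is not a local minimizer of the canonical free energy at any temperature, although the constrained particles reach it in time $O(\log n)$.

## 6. Proof of main theorems

**Proof of Theorem 1.1.** Suppose $\limsup_n\rho_n>0$. By Proposition 4.1, $\rho_\infty>0$ and there is at most one regular stationary state. By Proposition 2.2, minimizers of $\mathcal E$ exist and are such states. This proves (b). In particular (a) implies (b), and $\rho_n\to0$ if (b) fails. Proposition 2.3 shows that (b) implies (c).

Assume (c). We prove the lower bound on $\rho_n$, uniformly for small $\psi$.

*Regular values.* Let $\int f\,dm_n=0$, $\int f^2dm_n=1$ and $\mathcal D(f)\le1$. Proposition 4.4 gives $\int f^2\log_+f^2\,dm_n\le C$. Let $f_L$ be the truncation of $f$ to $[-L,L]$. For a fixed large $L$,

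$$\int(f-f_L)^2dm_n\le\frac C{\log L}\le\frac14,$$

so $\operatorname{Var}_{m_n}f_L\ge\frac14$. Proposition 4.5 with $\varepsilon=1/(8L^2)$ now gives

$$\mathcal D(f)\ge\mathcal D(f_L)\ge\frac1{8C_\varepsilon}.$$

This is a Poincaré inequality, uniform for large $n$. Combining it with Proposition 4.4 through Rothaus' inequality gives $\rho_n\ge\rho_0>0$ for $n\ge n_0$.

*Critical values.* Fix $n\ge n_0$. By Sard's theorem there are regular values $M_j\to M$. Changing $M$ amounts to adding a constant to $\psi$, so the corresponding measures $m_{n,j}$ satisfy the inequality with constant $\rho_0$. By (3.6) with $f=1$, they also satisfy $\int T\,dm_{n,j}\le C$.

On the open set $\Omega=\{\det A>0\}$, the map $E_n$ is a submersion. So the unnormalized measures $Z_{n,j}m_{n,j}$ converge vaguely on $\Omega$ to the unnormalized measure on $\Sigma_n$, which is nonzero by Lemma 3.3.

The sets $\{T\le L\}$ are compact in $\Omega$, and $m_{n,j}(T>L)\le C/L$. It follows that $Z_{n,j}$ is bounded, that $Z_{n,j}\to Z_n\in(0,\infty)$, and that $m_{n,j}\to m_n$ narrowly on $\Omega$. For $f\in C^1(\mathcal X^n)$, the function $|P\nabla f|^2$ is bounded and continuous on $\Omega$. The inequality therefore passes to the limit. ∎

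**Proof of Theorem 1.2.** Part (i) follows from Propositions 4.1 and 4.2.

For (ii), note that $\rho_\infty^\psi$ is the infimum of the quotients

$$\frac{\mathcal I^\psi(\nu)}{2(\mathcal E(\nu)-\mathcal E(\nu'))}$$

over regular $\nu,\nu'\in\mathcal C_M^\psi$ with $\mathcal E(\nu)>\mathcal E(\nu')$. By (1.1), each such pair can be continued to nearby $\psi$, and its quotient varies continuously. So $\psi\mapsto\rho_\infty^\psi$ is upper semicontinuous on $\mathcal O$, and is therefore continuous outside a meagre set.

Let $\psi$ be a continuity point for which $\mathcal C_M^\psi$ contains a trap. Proposition 4.2, applied to $E^\psi$, gives $\rho_\infty^\psi=0$. Proposition 4.1 then gives $\rho_n^\psi\to0$. ∎

**Proof of Theorem 1.3.** By Lemma 4.3 and (3.6), for all $\varepsilon>0$,

$$\operatorname{Ent}_{m_n}(f^2)\le2\varepsilon\mathcal D(f)+2B(\varepsilon)\int f^2dm_n,\qquad B(\varepsilon)=Cn\Big(1+\log_+\frac1\varepsilon\Big).$$

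By [21, Corollary 2.2.8], such a family of inequalities bounds the $L^2\to L^\infty$ norm of the semigroup at time $t$ by $\exp\big(t^{-1}\int_0^tB(\varepsilon)\,d\varepsilon\big)$. Taking $t=\frac12$ and using symmetry, the transition density at time $1$ relative to $m_n$ is at most $e^{Cn}$. Hence $\mathbf H[\mu_1^n|m_n]\le Cn$ for every initial law. The log-Sobolev inequality of Theorem 1.1 gives the first estimate.

The function $R=\sqrt n\,\|\mu_{\mathbf x}-\mu_\infty\|$ is $C$-Lipschitz and satisfies $\int R^2dm_n\le C$. Gaussian concentration gives $\int e^{cR^2}dm_n\le C$. The entropy inequality then yields $c\,\mathbb E R(\mathbf X_t)^2\le\mathbf H[\mu_t^n|m_n]+C$. Dividing by $n$ proves the second estimate. ∎

## References

[1] M. A. Aboubacrine Assadek, *A constrained Wasserstein gradient flow for mean-field Langevin dynamics*, arXiv:2610.06343 (2026).

[2] E. Caglioti, M. Pulvirenti, F. Rousset, *On a constrained 2-D Navier–Stokes equation*, Comm. Math. Phys. 290 (2009).

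[3] S. Eberle, B. Niethammer, A. Schlichting, *Gradient flow formulation and longtime behaviour of a constrained Fokker–Planck equation*, Nonlinear Anal. 158 (2017).

[4] M. G. Delgadino, R. S. Gvalani, G. A. Pavliotis, S. A. Smith, *Phase transitions, logarithmic Sobolev inequalities, and uniform-in-time propagation of chaos for weakly interacting diffusions*, Comm. Math. Phys. 401 (2023).

[5] R. Bauerschmidt, T. Bodineau, B. Dagallier, *A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems*, arXiv:2503.24372 (2025).

[6] P. Monmarché, *Equivalence between N-particle log-Sobolev inequalities and non-linear Łojasiewicz inequalities for a class of mean field systems*, arXiv:2609.06574 (2026).

[7] M. G. Delgadino, R. S. Gvalani, M. Rosenzweig, *The mean-field limit of the log Sobolev constant*, arXiv:2612.41399 (2026).

[8] C. Landim, G. Panizo, H.-T. Yau, *Spectral gap and logarithmic Sobolev inequality for unbounded conservative spin systems*, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002).

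[9] G. Menz, F. Otto, *Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential*, Ann. Probab. 41 (2013).

[10] F. Barthe, E. Milman, *Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems*, Comm. Math. Phys. 323 (2013).

[11] S. Olla, M. Sasada, *Macroscopic energy diffusion for a chain of anharmonic oscillators*, Probab. Theory Related Fields 157 (2013).

[12] C. Arezzo, A. Scardicchio, *An entropic barrier to equilibration in the discrete nonlinear Schrödinger equation: rigorous bounds for the microcanonical Brownian motion*, arXiv:2611.02025 (2026).

[13] F. Bouchet, T. Dauxois, D. Mukamel, S. Ruffo, *Phase space gaps and ergodicity breaking in systems with long range interactions*, Phys. Rev. E 77 (2008).

[14] S. Brendle, *The logarithmic Sobolev inequality for a submanifold in Euclidean space*, Comm. Pure Appl. Math. 75 (2022).

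[15] P. Cattiaux, A. Guillin, F.-Y. Wang, L. Wu, *Lyapunov conditions for super Poincaré inequalities*, J. Funct. Anal. 256 (2009).

[16] S. Wang, *Uniform log-Sobolev inequalities for mean field particles with flat-convex energy*, arXiv:2408.03283 (2024).

[17] M. Röckner, F.-Y. Wang, *Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups*, J. Funct. Anal. 185 (2001).

[18] D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul, *Dimensionality of local minimizers of the interaction energy*, Arch. Ration. Mech. Anal. 209 (2013).

[19] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[20] M. F. Atiyah, *Convexity and commuting Hamiltonians*, Bull. London Math. Soc. 14 (1982).

[21] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.
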